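# COMPUTING GLOBAL MAXIMIZERS FOR NONLINEAR EIGENVALUE PROBLEMS OF HEAT GENERATION TYPE

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

- Introduction
- Chapter I. The Variational Problem
  - 1.1 Notation
  - 1.2 Coordinates Adapted to a Maximizer
- Chapter II. A Structure Theory for Global Maximizers
  - 2.1 The Basic Inequality
  - 2.2 Potentials
  - 2.3 Sparse Approximation
  - 2.4 The Second Derivative
- Chapter III. A Method of Polynomial Complexity
  - 3.1 A Branching Form of the Goldstein Algorithm
  - 3.2 The Local Phase
  - 3.3 A Complete Algorithm
  - 3.4 Heat Generation and Sobolev Constants
- References

## Introduction

This paper concerns the cost of solving the eigenvalue problem

$$f'(x)^T=\lambda Ax,\qquad x^TAx=1, \tag{I1}$$

by finding the global maximum

$$f^*=\max\{f(x)\mid x\in R^n,\ x^TAx=1\}. \tag{I2}$$

Here $A$ is a Stieltjes matrix, that is, a symmetric, positive definite matrix with nonpositive off-diagonal entries. The functional $f\not\equiv0$ has the form

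$$f(x)=\sum_{i=1}^n\varphi_i(x_i),\qquad \varphi_i(t)=\sum_{k=1}^d c_{ik}t^k,\qquad c_{ik}\ge0. \tag{I3}$$

Such problems arise from the heat generation equation $-\Delta u=\mu\bar f(u)$ under the usual difference approximation, on any bounded domain and in any dimension, and from its analog on a weighted graph. Rauch [1971] computed solutions for $\bar f(u)=e^u$ and for the law $\bar f(u)=1+u+.195u^2$ of Joseph [1965]. His algorithm applies a gradient process, such as that of Goldstein [1967], to (I2), and continues with Newton's method and a continuation. His theorems give convergence to some conditional critical point when these points are isolated. They neither identify the limit nor bound the work.

There is reason to expect difficulty, since (I2) asks for the maximum of a functional which is convex on the positive cone. Already for $f(x)=\sum x_i^4$, with $A$ near the identity and its off-diagonal entries negative, (I1) has $2^n-1$ positive solutions.

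We show that (I2) can nevertheless be solved in polynomially many operations. The one further assumption is that the linear term of $\varphi_i'$ never accounts for almost all of $\varphi_i'$:

$$2c_{i2}\,t\le(1-\gamma)\,\varphi_i'(t),\qquad t\ge0,\quad i=1,\dots,n, \tag{I4}$$

with a fixed $\gamma\in(0,1]$. This holds with $\gamma=1$ if $f$ has no quadratic terms, with $\gamma=\frac12$ for the Taylor polynomials of degree at least three of the exponential, and with $\gamma=\frac13$ for Joseph's law.

**Main result** (Theorem 3.3.1). *Fix $\gamma$. For every Stieltjes matrix $A$ and every $f$ satisfying (I3/4), a deterministic algorithm finds a feasible point $x\ge0$ with $f(x)\ge(1-\varepsilon)f^*$ in a number of real arithmetic operations which is polynomial in $n$, $d$ and $\log(1/\varepsilon)$.*

The bound does not depend on the entries of $A$ or on the coefficients, and no nondegeneracy is assumed. It covers both of Rauch's heat generation problems; for the exponential, an a priori bound on $\max|x_i|$ takes the place of $d$. It also covers the best constant in the discrete Sobolev inequality for every integer exponent $q\ge3$. The degree of the polynomial is very large, so the result concerns complexity and is not a practical recommendation.

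The global methods known to us for problems of this kind depend on uniqueness of the positive solution. This is true of the power method of Boyd [1974], whose polynomial complexity was proved by Bhaskara and Vijayaraghavan [2011], and of its extension under a contraction condition by Gautier, Hein and Tudisco [2021]. Methods for superlinear equations, such as that of Choi and McKenna [1993], are local. For recent work on the exponential law, see Mazón, Molino and Toledo [2024] for graphs and Shahab, Susanto and Hatzikirou [2024] for computations in higher dimensions. Heat kernel bounds determine Sobolev constants up to a factor depending on the exponent (Varopoulos [1985]). We know of no earlier polynomial bound for (I2), even for each fixed $\varepsilon$ and $f(x)=\sum x_i^4$.

The structural hypotheses matter. If $A$ is only positive definite, the case $f(x)=\sum x_i^4$ amounts to computing the $2\to4$ norm of a matrix, which is NP-hard (Barak et al. [2012]). If $A=I$ but $f$ may contain terms $x_i^2x_j^2$, the problem includes the maximum clique problem (Motzkin and Straus [1965]).

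The proof rests on two properties of a global maximizer $x^*$. First, the contribution to $x^*$ of the terms of $f$ above any given degree $\ge2$ can be approximated, when it is not small, by the componentwise minimum of two combinations of boundedly many columns of $A^{-1}$. Second, the problem is uniformly concave at $x^*$ outside a subspace of bounded dimension. Both bounds are independent of $n$ and $d$. Together they make a Goldstein step contractive once it is corrected by a search in a space of bounded dimension.

Several tools are borrowed. The truncation of potentials goes back to Stampacchia [1965] and Maz'ya; see Bakry, Coulhon, Ledoux and Saloff-Coste [1995]. For a single fixed power, the second property follows from the Cwikel–Lieb–Rozenblum inequality in the form given by Levin and Solomyak [1997]; what we add is uniformity in the degrees. The sampling in Section 2.3 modifies Maurey's method (Pisier [1981]). That method does not apply directly, since the sampled vectors have no useful bound in norm, and taking the minimum of two samples removes this obstacle. The local phase is a Lyapunov–Schmidt reduction, whose numerical use is familiar from Jarausch and Mackens [1987] and Shroff and Keller [1993].

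Chapter I fixes the notation. Chapter II proves the two properties, and Chapter III contains the algorithm and its applications.

# CHAPTER I

# The Variational Problem

## 1.1 Notation

We assume, as we may, that $n\ge2$, $d\ge3$ and $0<\varepsilon<\frac12$. We write
$$\langle x,y\rangle=x^TAy,\qquad \|x\|^2=\langle x,x\rangle,\qquad G=A^{-1}.$$
Orthogonality, gradients and operator norms refer to this inner product. For complex vectors, $\|z\|^2=\bar z^TAz$. The unit basis vectors are $e^i$, and $\mathbf 1=(1,\dots,1)^T$.

Products, powers, absolute values, inequalities, positive parts $u_+$ and minima $u\wedge v$ of vectors are taken componentwise. A vector $\sigma\ge0$ is also regarded as a measure on the indices, with
$$\sigma(h)=\sum_i\sigma_ih_i,\qquad |h|_{q,\sigma}=\sigma(|h|^q)^{1/q}.$$
All our measures have mass at most one, so $|h|_{q,\sigma}$ is nondecreasing in $q$. The letter $C$ denotes absolute constants, which may change from line to line.

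A vector $p$ with $Ap\ge0$ is a *supersolution*.

**Lemma 1.1.1** Let $A$ be a Stieltjes matrix.

(i) $G\ge0$, and all entries of $G$ are positive if $A$ is irreducible.

(ii) $\|\,|z|\,\|\le\|z\|$ for every complex vector $z$.

(iii) If $p$ is a supersolution and $u\le v$, then $\langle u,p\rangle\le\langle v,p\rangle$.

(iv) The minimum of two supersolutions is a supersolution.

*Proof.* Part (i) is classical; see Ortega and Rheinboldt [1970]. Part (ii) follows from the signs of the off-diagonal entries, and (iii) from the definition. For (iv), if $p_i\le p_i'$, then $(A(p\wedge p'))_i\ge(Ap)_i\ge0$. ∎

An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. We use two known results without proof. For the first, see Golub and Van Loan [2013; Section 8.5].

**Theorem 1.1.2** Each rotation of the classical Jacobi method for a real symmetric $n\times n$ matrix multiplies the sum of squares of the off-diagonal entries by at most $1-2/(n(n-1))$.

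**Theorem 1.1.3** (Renegar [1992]) The solvability of a system of $\ell$ real polynomial inequalities of degree at most $m\ge2$ in $N$ real variables can be decided in $(\ell m)^{O(N)}$ operations.

## 1.2 Coordinates Adapted to a Maximizer

Our hypotheses are preserved when the variables, or $f$, are multiplied by positive constants. Until Section 3.3 we assume (I3/4) and

$$A\text{ is irreducible},\qquad G_{ii}=1\ \ (i=1,\dots,n),\qquad \max_i\varphi_i(1)=1. \tag{1.2.1}$$

Then $\|Ge^i\|=1$, and so $|x_i|=|\langle x,Ge^i\rangle|\le\|x\|$.

**Lemma 1.2.1** The maximum (I2) is attained at a nonnegative vector, and $1\le f^*\le n$. If $g$ is the sum of any of the terms of $f$, then
$$|g(z)|\le \max\{1,\|z\|\}^d f^* \tag{1.2.2}$$
for complex $z$. On the closed unit ball, the derivative of $g$ of order $j\le3$ has norm at most $Cd^jf^*$.

*Proof.* We have $|g(z)|\le f(|z|)$. Also $f(tx)\le\max\{1,t\}^df(x)$ for $x\ge0$ and $t\ge0$. With Lemma 1.1.1(ii) these give the first assertion and (1.2.2). The bounds on $f^*$ follow from $f(Ge^i)\ge\varphi_i(1)$ and $|x_i|\le\|x\|$. The last assertion follows from Cauchy's estimates on the ball of radius $1+1/d$. ∎

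Let $x^*\ge0$ be any maximizer. It solves (I1) with $\lambda=f'(x^*)x^*\ge f^*\ge1$. Thus $Ax^*\ge0$, and $x^*>0$ by Lemma 1.1.1(i). Define

$$\pi_{ik}=\frac{k\,c_{ik}(x_i^*)^k}{\lambda},\qquad \nu_i=\sum_k\pi_{ik}=x_i^*(Ax^*)_i .$$

Both $\pi$ and $\nu$ have total mass one. For an integer $\kappa\ge3$ let

$$(\sigma_\kappa)_i=\sum_{k\ge\kappa}\pi_{ik},\qquad \tau_\kappa=\sigma_\kappa(\mathbf 1).$$

In the analysis, though not in the algorithm, we use the *adapted coordinates* $h_i=x_i/x_i^*$. We keep the symbols $f$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the transformed objects. The maximizer becomes $\mathbf 1$, the matrix of the inner product is again a Stieltjes matrix, and

$$f(h)=\lambda\sum_{i,k}\pi_{ik}\frac{h_i^k}{k}, \tag{1.2.3}$$

$$\langle h,h'\rangle=\sum_{i<j}|A_{ij}|x_i^*x_j^*(h_i-h_j)(h'_i-h'_j)+\nu(hh'). \tag{1.2.4}$$

In particular $\langle h,\mathbf 1\rangle=\nu(h)$, and $\Pi h=h-\nu(h)\mathbf 1$ is the orthogonal projection onto the tangent space $\mathbf 1^\perp$. The inverse of the transformed matrix is $\Gamma_{ij}=G_{ij}/(x_i^*x_j^*)$. It satisfies
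$$\langle\Gamma\mu,h\rangle=\sum_i\mu_ih_i,\qquad \Gamma\nu=\mathbf 1.$$
Finally, (I4) gives $\pi_{i2}\le(1-\gamma)\nu_i$. Hence, by (1.2.4),

$$\Big|\sum_i\pi_{i2}v_iw_i\Big|\le(1-\gamma)\|v\|\,\|w\|. \tag{1.2.5}$$

# CHAPTER II

# A Structure Theory for Global Maximizers

## 2.1 The Basic Inequality

Throughout this chapter we use adapted coordinates. We first express the global maximality of $\mathbf 1$ as a bound on a sum of nonnegative terms. Set
$$B_k(t)=\frac{|t|^k-1}{k}-(t-1),\qquad [v]_\kappa^2=\|\Pi v\|^2+\kappa\,\nu(v)^2 .$$
The function $B_k$ is convex and nonnegative on $R^1$, and nondecreasing on $[1,\infty)$. It is also nondecreasing in $k$, since its first term equals $\int_1^{|t|}s^{k-1}ds$.

**Lemma 2.1.1** If $\kappa\ge3$ and $[v]_\kappa\le1/(2\sqrt\kappa)$, then
$$\sum_{i,k}\pi_{ik}B_{\min\{k,\kappa\}}(1+|v_i|)\le\frac4\kappa . \tag{2.1.1}$$

*Proof.* If $\|h\|=1$, then $f(|h|)\le f(\mathbf 1)$. By (1.2.3) this means that
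$$\sum_{i,k}\pi_{ik}B_k(h_i)\le1-\nu(h). \tag{2.1.2}$$
Let $\alpha=(1-4\|\Pi v\|^2)^{1/2}$, so that $1-\alpha\le1/\kappa$. The vectors $h^\pm=\alpha\mathbf 1\pm2\Pi v$ have norm one, and for each of them the right side of (2.1.2) is at most $1/\kappa$.

The number $t=2-\alpha+2|\nu(v)|$ lies in $[1,1+2/\kappa]$, and
$$1+|v_i|\le\tfrac12\max\{h_i^+,h_i^-\}+\tfrac12t.$$
The properties of $B_k$ therefore give
$$B_{\min\{k,\kappa\}}(1+|v_i|)\le\tfrac12B_k(h_i^+)+\tfrac12B_k(h_i^-)+\tfrac12B_\kappa(1+2/\kappa).$$
Since $B_\kappa(1+2/\kappa)\le(e^2-3)/\kappa$, summation proves (2.1.1). ∎

The first consequence is a Sobolev inequality for each of the measures $\sigma_\kappa$.

**Corollary 2.1.2** For $\kappa\ge3$ and $v\perp\mathbf 1$,
$$|v|_{3,\sigma_\kappa}\le10\,\kappa^{-1/2}\|v\|. \tag{2.1.3}$$

*Proof.* For $s\ge0$ we have $B_\kappa(1+s)\ge(\kappa-1)(\kappa-2)s^3/6\ge\kappa^2s^3/27$. Thus $\sigma_\kappa(|v|^3)\le108\kappa^{-3}$ when $\|v\|=1/(2\sqrt\kappa)$, and the result follows by homogeneity. ∎

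The second consequence concerns the terms of lower degree. Let $f_\kappa$ be the sum of the terms of $f$ of degree $k<\kappa$, and $g_\kappa$ the sum of those with $3\le k<\kappa$.

**Corollary 2.1.3** For all vectors $a,b,c$, and all $v$ with $[v]_\kappa\le1/(8\sqrt\kappa)$,
$$|g_\kappa''(\mathbf 1)(a,b)|\le C\lambda\,[a]_\kappa[b]_\kappa, \tag{2.1.4}$$
$$|g_\kappa'''(\mathbf 1+v)(a,b,c)|\le C\lambda\sqrt\kappa\,[a]_\kappa[b]_\kappa[c]_\kappa. \tag{2.1.5}$$

*Proof.* The inequality $(k-1)a_i^2\le2B_k(1+|a_i|)$ and (2.1.1) give (2.1.4) for $a=b$. The general case follows by the Cauchy–Schwarz inequality.

For (2.1.5), scale $a,b,c$ so that each has $[\,\cdot\,]_\kappa=1/(8\sqrt\kappa)$. The multinomial theorem and convexity give
$$\begin{aligned}(k-1)(k-2)(1+|v_i|)^{k-3}|a_ib_ic_i|&\le B_k(1+|v_i|+|a_i|+|b_i|+|c_i|)\\&\le\tfrac14\sum_{u=v,a,b,c}B_k(1+4|u_i|).\end{aligned}$$
By (2.1.1), the left side of (2.1.5) is then at most $4\lambda/\kappa$. Undoing the scaling proves the result. ∎

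## 2.2 Potentials

A *unit potential* is a vector $p=\Gamma\mu$ with $\mu\ge0$ and $\mu(\mathbf 1)=1$. It is a nonnegative supersolution, and $\nu(p)=1$. Every column of $\Gamma$ is a unit potential. The norm of such a vector may be arbitrarily large, but the next lemma shows that it is nearly constant with respect to $\sigma_\kappa$.

**Lemma 2.2.1** Let $\tau_\kappa>0$, let $p$ be a unit potential, and let $m$ be a median of $p$ with respect to $\sigma_\kappa$. Then
$$\sigma_\kappa\{i\mid |p_i-m|\ge t\}\le C(\kappa t)^{-3/2},\qquad t>0. \tag{2.2.1}$$

*Proof.* For $a\ge0$ let $s_i=\min\{(p_i-a)_+,t\}$. This is a nondecreasing function of $p_i$ with Lipschitz constant one, and $0\le s\le p$. Comparing the terms of (1.2.4), we find
$$\|s\|^2\le\langle s,p\rangle=\mu(s)\le t.$$
Hence (2.1.3) gives
$$\sigma_\kappa(|\Pi s|^3)\le C(t/\kappa)^{3/2}. \tag{2.2.2}$$

Take $a=m$, and let $\beta\le\tau_\kappa/2$ be the measure of the set where $p_i\ge m+t$. Then $s$ takes each of the values $0$ and $t$ on a set of measure at least $\beta$. One of these values differs from $\nu(s)$ by at least $t/2$. The left side of (2.2.2) is therefore at least $\beta(t/2)^3$, which bounds $\beta$ as required.

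The set where $p_i\le m-t$ is empty if $t>m$. Otherwise the same argument applies with $a=m-t$. ∎

For fixed $\kappa$ with $\tau_\kappa>0$, write $\sigma=\sigma_\kappa$. Let $m_i$ be a median of the $i$th column of $\Gamma$, and set
$$\Theta_{ij}=\kappa(\Gamma_{ij}-m_i).$$
For $L\ge1$ write $\Theta=\Theta'+\Theta''$, where $\Theta'$ retains the entries of modulus at most $L$. Since $\Gamma$ is symmetric, integration of (2.2.1) yields

$$|\Theta'_{ij}|\le L,\qquad \sum_j\sigma_j|\Theta''_{ij}|\le CL^{-1/2}\quad\text{for every }i. \tag{2.2.3}$$

We next introduce the number
$$\Delta=\sum_{i,j}\nu_i\nu_j|\Gamma_{ij}-1|.$$
It will turn out that only degrees comparable with $1/\Delta$ contribute appreciably to the second derivative on the tangent space, apart from the quadratic terms.

**Lemma 2.2.2** (i) If $v\perp\mathbf 1$, then $\nu(|v|)\le\Delta^{1/2}\|v\|$.

(ii) For every $\kappa\ge3$ we have $\tau_\kappa\Delta\le C/\kappa$.

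*Proof.* For (i) let $s=\operatorname{sgn}v$. Then $\nu(|v|)=\langle\Pi\Gamma(s\nu),v\rangle$, and
$$\|\Pi\Gamma(s\nu)\|^2=\sum_{i,j}s_is_j\nu_i\nu_j(\Gamma_{ij}-1)\le\Delta.$$

For (ii) write $\sigma=\sigma_\kappa$ and $\tau=\tau_\kappa$, and assume $\tau>0$. Let $p$ be a unit potential, $w=(\mathbf 1-p)_+$, and $\beta=\nu(w)$. The vector $u=p\wedge\mathbf 1=\mathbf 1-w$ is a supersolution, so $\|u\|^2\le\langle\mathbf 1,u\rangle=\nu(u)$. Therefore
$$\|w\|^2=1-2\nu(u)+\|u\|^2\le\beta.$$
By the Cauchy–Schwarz inequality and (2.1.3),
$$|\sigma(w)-\tau\beta|=|\sigma(\Pi w)|\le10(\tau\beta/\kappa)^{1/2}\le\tfrac12\tau\beta+50/\kappa .$$
Thus $\tau\beta\le2\sigma(w)+100/\kappa$.

Integration of (2.2.1) gives $\sigma(|p-m\mathbf 1|)\le C/\kappa$. The same bound, with twice the constant, holds with the mean $\sigma(p)/\tau$ in place of $m$. Using it to estimate $\sigma(w)$, we obtain
$$\tau\,\nu((\mathbf 1-p)_+)\le2\tau\,(1-\sigma(p)/\tau)_++C/\kappa. \tag{2.2.4}$$

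Apply (2.2.4) first to the unit potential $q=\Gamma\sigma/\tau$. Since $\sigma(q)/\tau=\|q\|^2\ge\langle q,\mathbf 1\rangle^2=1$, we get
$$\tau\,\nu((\mathbf 1-q)_+)\le C/\kappa.$$
Now apply (2.2.4) to $p=\Gamma e^i$. Here $\sigma(p)/\tau=q_i$, and $\nu(|p-\mathbf 1|)=2\nu((\mathbf 1-p)_+)$ because $\nu(p)=1$. Multiplying by $\nu_i$ and summing gives
$$\tau\Delta\le4\tau\,\nu((\mathbf 1-q)_+)+C/\kappa\le C/\kappa. \qquad∎$$

## 2.3 Sparse Approximation

The following set is defined in the original coordinates and can be listed without knowledge of $x^*$.

**Definition 2.3.1** For a positive integer $M$, let $\mathcal D_M$ be the set of vectors $Ga\wedge Ga'$, where $a$ and $a'$ each have at most $M$ nonzero entries, and these are positive integers not exceeding $4M^3nd$.

For fixed $M$, the size of $\mathcal D_M$ is polynomial in $n$ and $d$.

**Lemma 2.3.2** If $\tau_\kappa\ge1/M$, then some multiple $z$ of an element of $\mathcal D_M$ satisfies, in adapted coordinates,
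$$\|z-\Gamma\sigma_\kappa\|\le CM^{-1/12}\kappa^{-1/2}.$$

*Proof.* Write $\sigma=\sigma_\kappa$, $\tau=\tau_\kappa$ and $p=\Gamma\sigma$. Since $p\le\Gamma\nu=\mathbf 1$, we have $\|p\|^2=\sigma(p)\le1$. Draw indices $j_1,\dots,j_M,j_1',\dots,j_M'$ independently from the distribution $\sigma/\tau$, and set
$$P=\frac\tau M\sum_l\Gamma e^{j_l},\qquad P'=\frac\tau M\sum_l\Gamma e^{j'_l},\qquad U=P\wedge P'.$$
All three vectors are supersolutions, so
$$\|U\|^2\le\langle U,P\rangle\le\langle P',P\rangle.$$
By independence, $E\|U\|^2\le\|p\|^2$. From $U=\frac12(P+P'-|P-P'|)$ we also have
$$E\langle U,p\rangle=E\,\sigma(U)=\|p\|^2-\tfrac12E\,\sigma(|P-P'|).$$
Consequently,
$$E\|U-p\|^2\le E\,\sigma(|P-P'|). \tag{2.3.1}$$

For each $i$,
$$P_i-P_i'=\frac{\tau}{\kappa M}\sum_l(\Theta_{ij_l}-\Theta_{ij'_l}).$$
Estimate the part coming from $\Theta'$ by its standard deviation, and the part coming from $\Theta''$ by (2.2.3). This gives
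$$E|P_i-P_i'|\le C\kappa^{-1}(LM^{-1/2}+L^{-1/2}).$$
Take $L=M^{1/3}$. By (2.3.1) and Markov's inequality, with probability at least $\frac12$,
$$\|U-p\|^2\le CM^{-1/6}/\kappa. \tag{2.3.2}$$
With probability at least $\frac34$, every sampled index has $\sigma_j\ge\tau/(8Mn)$. Fix a sample with both properties.

It remains to round the coefficients. In the original coordinates, $\Gamma e^j$ is the vector $Ge^j/x_j^*$. From $x^*=G(Ax^*)$ we get $x_j^*\ge(Ax^*)_j=\nu_j/x_j^*$. The sampled indices therefore satisfy
$$(8M^2n)^{-1/2}\le x_j^*\le1.$$
In $P$ and $P'$, replace each factor $1/x_j^*$ by $\lceil Md/x_j^*\rceil/(Md)$, and let $z$ be the minimum of the two resulting vectors. Each of these integers is at most $4M^2nd$, and an index occurs at most $M$ times in each sum. Hence $z$ is a multiple of an element of $\mathcal D_M$.

Moreover, $z$ is a supersolution and $U\le z\le(1+1/(Md))U$. By Lemma 1.1.1(iii),
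$$\|z-U\|^2\le\langle z-U,z\rangle\le\frac{\langle U,z\rangle}{Md}\le\frac{2\|U\|^2}{Md}\le\frac{C}{M\kappa},$$
where we used $\kappa\le d$. Together with (2.3.2) this proves the lemma. ∎

A bounded number of these vectors serves for all degrees at once.

**Theorem 2.3.3** For every $M$ there is a subspace $W$, spanned by at most $M$ elements of $\mathcal D_M$, such that for all $\kappa\ge3$ and all $w\perp W$,
$$|\sigma_\kappa(w)|\le\frac{|\nu(w)|}{M}+CM^{-1/12}\kappa^{-1/2}\|w\|. \tag{2.3.3}$$

*Proof.* For each integer $l$ with $1\le l\le M\tau_3$, let $\kappa_l$ be the largest $\kappa$ with $\tau_\kappa\ge l/M$. Let $z^l$ be given by Lemma 2.3.2 for $\kappa_l$, and let $W$ be the span of the $z^l$.

Given $\kappa$, put $l=\lfloor M\tau_\kappa\rfloor$. If $l\ge1$, then $\kappa_l\ge\kappa$ and
$$|\sigma_{\kappa_l}(w)|=|\langle\Gamma\sigma_{\kappa_l}-z^l,w\rangle|\le CM^{-1/12}\kappa^{-1/2}\|w\|.$$
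In this case set $\sigma'=\sigma_\kappa-\sigma_{\kappa_l}$. If $l=0$, set $\sigma'=\sigma_\kappa$. In both cases $0\le\sigma'\le\sigma_\kappa$, and $\sigma'$ has mass less than $1/M$. Hölder's inequality and (2.1.3) give
$$|\sigma'(w)|\le\frac{|\nu(w)|}{M}+|\sigma'(\Pi w)|\le\frac{|\nu(w)|}{M}+10M^{-2/3}\kappa^{-1/2}\|w\|.$$
The two estimates prove (2.3.3). ∎

## 2.4 The Second Derivative

We first treat a single measure $\sigma_\kappa$.

**Lemma 2.4.1** For every $\kappa\ge3$ and positive integer $L$ there is a subspace of $\mathbf 1^\perp$, of codimension at most $L^4+2$, on which
$$\kappa\,\sigma_\kappa(v^2)\le CL^{-1/16}\|v\|^2.$$

*Proof.* Assume $\sigma=\sigma_\kappa\ne0$. The operator $v\mapsto(\sum_i\sigma_iv_i\Theta'_{ij})_j$ on $L^2(\sigma)$ has Hilbert–Schmidt norm at most $L$. Its norm is therefore at most $1/L$ on the orthogonal complement of its first $L^4$ right singular vectors. Impose these linear conditions on $v\in\mathbf 1^\perp$, together with
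$$\sum_i\sigma_iv_i=0,\qquad \sum_i\sigma_iv_im_i=0.$$

Let $\|v\|=1$ and $u=\kappa\Gamma(\sigma v)$. Then $u\perp\mathbf 1$ and $u_j=\sum_i\sigma_iv_i\Theta_{ij}$. By (2.2.3) and (2.1.3),
$$|u|_{1,\sigma}\le L^{-1}|v|_{2,\sigma}+CL^{-1/2}|v|_{1,\sigma}\le CL^{-1/2}\kappa^{-1/2}.$$
Also $\|u\|^2=\kappa\sigma(vu)\le100\|u\|$ by (2.1.3), and hence $|u|_{3,\sigma}\le C\kappa^{-1/2}$. Hölder's inequality now gives
$$|u|_{2,\sigma}\le|u|_{1,\sigma}^{1/4}|u|_{3,\sigma}^{3/4}\le CL^{-1/8}\kappa^{-1/2}.$$
It follows that $\|u\|^2=\kappa\sigma(vu)\le CL^{-1/8}$. Finally, $\kappa\sigma(v^2)=\langle u,v\rangle\le\|u\|$. ∎

**Theorem 2.4.2** For every $\delta>0$ there is an integer $K(\delta)$, depending on $\delta$ alone, and a subspace of $\mathbf 1^\perp$ of codimension at most $K(\delta)$, on which
$$\sum_i\sum_{k\ge3}(k-1)\pi_{ik}v_i^2\le\delta\|v\|^2. \tag{2.4.1}$$
On this subspace, $f''(\mathbf 1)(v,v)\le(1-\gamma+\delta)\lambda\|v\|^2$.

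*Proof.* Let $v\perp\mathbf 1$ and $\|v\|=1$. The left side of (2.4.1) is at most
$$2\sum_{\kappa=3,6,12,\dots}\kappa\,\sigma_\kappa(v^2). \tag{2.4.2}$$
Hölder's inequality, (2.1.3) and Lemma 2.2.2 bound each term in two ways:
$$\kappa\,\sigma_\kappa(v^2)\le\kappa\,\nu(|v|)^{1/2}\sigma_\kappa(|v|^3)^{1/2}\le C(\kappa\Delta)^{1/4},$$
$$\kappa\,\sigma_\kappa(v^2)\le\kappa\,\tau_\kappa^{1/3}\sigma_\kappa(|v|^3)^{2/3}\le C(\kappa\Delta)^{-1/3}.$$
If $\Delta=0$, the first bound suffices. Otherwise, the terms of (2.4.2) with $\kappa\Delta\notin[1/J,J]$ contribute at most $CJ^{-1/4}$. Choose $J=J(\delta)\ge1$ so that this is at most $\delta/2$.

At most $2\log_2J+1$ terms remain. Apply Lemma 2.4.1 to each, with $L=L(\delta)$ so large that together they contribute at most $\delta/2$, and intersect the subspaces. This proves (2.4.1). The last assertion follows from (1.2.3) and (1.2.5). ∎

# CHAPTER III

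# A Method of Polynomial Complexity

## 3.1 A Branching Form of the Goldstein Algorithm

A Goldstein step moves from $y$ within the plane spanned by $y$ and $A^{-1}f'(y)^T$. We enlarge this plane by boundedly many vectors and keep all points of a grid in the enlarged space. The terms of $f$ of high degree are admitted only as the error becomes small.

Set $\delta=\gamma/8$ and $K=K(\delta)$. Two further constants, a small $\eta$ with $0<\eta\le\gamma/12$ and a large integer $M$, will be chosen in this order, depending only on $\gamma$. For $0<r\le1$ put
$$\kappa(r)=\max\{3,\lfloor\eta^2/r^2\rfloor\}.$$

Given a subspace $W$, a radius $r$ and a point $y$, with $\|y\|=1$ if $\kappa=\kappa(r)>3$, we define a search space $V$.

If $\kappa=3$, let $S=\{0\}$. Otherwise let $\Pi_y$ be the orthogonal projection onto $y^\perp$, and form the self-adjoint operator
$$T=\Pi_yA^{-1}g_\kappa''(y)\Pi_y .$$
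Use Jacobi's method to find an orthonormal basis in which the off-diagonal part of $T$ has norm at most $\delta/2$. By Lemma 1.2.1 and Theorem 1.1.2, this takes a number of operations polynomial in $n$ and $d$. Let $S$ be spanned by the $K$ basis vectors whose diagonal entries are largest in modulus, or by all of them if $n\le K$. By Weyl's inequality,
$$\|Tw\|\le(s_{K+1}(T)+\delta)\|w\|,\qquad w\perp S, \tag{3.1.1}$$
where $s_{K+1}$ is the $(K+1)$st singular value, taken as zero if $n\le K$. In both cases set
$$V=W+S+\operatorname{span}\{y,\ A^{-1}f_\kappa'(y)^T\}. \tag{3.1.2}$$

**Lemma 3.1.1** The constants $\eta$ and $M$ can be chosen so that the following holds. If $W$ is the subspace of Theorem 2.3.3 for the maximizer $x^*$, and $\|y-x^*\|\le r$, then
$$\operatorname{dist}(x^*,V)\le(1-\gamma/2)\,r .$$

*Proof.* Pass to adapted coordinates and write $y=\mathbf 1+v$. We must bound $\nu(w)=\langle\mathbf 1,w\rangle$ for unit vectors $w\perp V$. For such $w$ we have $|\nu(w)|=|\langle v,w\rangle|\le r$ and $f_\kappa'(y)w=0$. By (1.2.3),
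$$\begin{aligned}\nu(w)&=\sigma_\kappa(w)+\lambda^{-1}\big(f_\kappa'(\mathbf 1)-f_\kappa'(y)\big)w\\&=\sigma_\kappa(w)-\sum_i\pi_{i2}v_iw_i-\lambda^{-1}\int_0^1g_\kappa''(\mathbf 1+tv)(v,w)\,dt.\end{aligned} \tag{3.1.3}$$

Since $\kappa\ge\eta^2/(2r^2)$, Theorem 2.3.3 bounds the first term by $(M^{-1}+CM^{-1/12}/\eta)\,r$. By (1.2.5), the second is at most $(1-\gamma)r$ in modulus. The third vanishes if $\kappa=3$.

Suppose therefore that $\kappa>3$. Then $\sqrt\kappa\,r\le\eta$ and $\|y\|=1$. Call a vector $a$ *nearly tangent* if $|\nu(a)|\le r\|a\|$. For such a vector,
$$[a]_\kappa\le\sqrt2\,\|a\|,\qquad [a-\Pi a]_\kappa\le\eta\|a\|.$$
Every vector in $y^\perp$ is nearly tangent. So is $v$, because $\nu(v)=-\|v\|^2/2$. In particular,
$$[v]_\kappa\le\sqrt2\,\eta/\sqrt\kappa\le1/(8\sqrt\kappa).$$

Define the self-adjoint operator $H$ by
$$\langle Ha,b\rangle=\lambda^{-1}g_\kappa''(\mathbf 1)(\Pi a,\Pi b).$$
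It is positive semidefinite, $\|H\|\le C$ by (2.1.4), and $s_{K+1}(H)\le\delta$ by Theorem 2.4.2. For nearly tangent $a,b$ and $0\le t\le1$, Corollary 2.1.3 gives
$$|\lambda^{-1}g_\kappa''(\mathbf 1+tv)(a,b)-\langle Ha,b\rangle|\le C\eta\|a\|\,\|b\|. \tag{3.1.4}$$
Taking $t=1$, we find $\|\lambda^{-1}T-\Pi_yH\Pi_y\|\le C\eta$, and hence $s_{K+1}(T)\le(\delta+C\eta)\lambda$. Since $w\perp S$, $w\perp y$ and $\lambda\ge1$, it follows from (3.1.1) that
$$\|\Pi_yHw\|\le2\delta+C\eta.$$
Moreover $\|v-\Pi_yv\|=\|v\|^2/2\le\eta r$, so $|\langle Hv,w\rangle|\le(2\delta+C\eta)r$. By (3.1.4), the third term of (3.1.3) obeys a bound of the same form.

In all cases, then,
$$|\nu(w)|\le\big(1-\gamma+2\delta+C\eta+M^{-1}+CM^{-1/12}/\eta\big)\,r.$$
Choose $\eta$ so that $C\eta\le\gamma/8$, and then $M$ so that the last two terms total at most $\gamma/8$. ∎

**Branching algorithm.** Let $r_j=(1-\gamma/4)^j$. For each subspace $W$ spanned by at most $M$ elements of $\mathcal D_M$, begin with $Y_0=\{0\}$ and obtain $Y_{j+1}$ from $Y_j$ as follows.

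I. For each $y\in Y_j$ form the space $V$ of (3.1.2) with $r=r_j$.

II. Using a grid in an orthonormal basis of $V$, put into $Y_{j+1}$ a set of points which comes within $\gamma r_j/8$ of every point of $\{u\in V\mid\|u-y\|\le r_j\}$.

III. If $\kappa(r_{j+1})>3$, discard the zero vector and normalize the other points of $Y_{j+1}$.

**Theorem 3.1.2** Assume (I3/4) and (1.2.1), and let $0<r<1$. In a number of operations polynomial in $n$, $d$ and $1/r$, the branching algorithm produces a list of unit vectors which comes within $r$ of every nonnegative maximizer of (I2). The polynomial depends only on $\gamma$.

*Proof.* Fix a maximizer $x^*\ge0$ and consider the run in which $W$ is the subspace of Theorem 2.3.3. We show by induction that $Y_j$ contains a point $y$ with $\|y-x^*\|\le r_j$. This is true for $j=0$.

Given such a $y$, the projection of $x^*$ onto $V$ lies within $r_j$ of $y$, because $y\in V$. By Lemma 3.1.1, step II supplies a point $y'$ with
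$$\|y'-x^*\|\le s=(1-3\gamma/8)\,r_j\le r_{j+1}.$$
If step III applies, then $s\le\eta/2$. The angle between $y'$ and $x^*$ is acute, and its sine is at most $s$. After normalization the distance is therefore at most
$$s(1-s^2)^{-1/2}\le s+\eta^2r_j\le r_{j+1}.$$
This completes the induction.

Stop at the first $j$ with $r_j\le\min\{r,\eta/2\}$, and unite the lists from all runs. Their points have been normalized. Since $\dim V\le M+K+2$, the number of successors of each point is bounded in terms of $\gamma$. There are $O(\log(2/r))$ steps, so each run creates a number of points polynomial in $1/r$. The number of runs is polynomial in $n$ and $d$. ∎

## 3.2 The Local Phase

It remains to reduce the dependence on the accuracy from a power to a power of the logarithm. Newton's method is not available, since the maximizer may be degenerate or nonisolated. Instead we eliminate all but $K+1$ variables.

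For a unit vector $y$ and for $u$ in the complexification of $y^\perp$, let
$$x(u)=(1-u^TAu)^{1/2}y+u,\qquad \Phi(u)=f(x(u)).$$
Since $\|x(u)\|^2\le1+2\|u\|^2$, Lemma 1.2.1 shows that $\Phi$ is holomorphic with $|\Phi|\le3n$ for $\|u\|\le1/(2d)$. Choose $\Lambda=Cnd^3\ge d$ so large that:

(a) the first three derivatives of $\Phi$ have norm at most $\Lambda$ for $\|u\|\le1/(4d)$;

(b) for each real unit vector $w$, the function $x\mapsto f''(x)(w,w)-f'(x)x$ has Lipschitz constant at most $\Lambda$ on the real unit ball.

Both are possible by Cauchy's estimates. Set $\rho=\gamma/(16\Lambda)$.

**Theorem 3.2.1** Assume (I3/4) and (1.2.1). There is a procedure which, given a unit vector $y$, either reports failure or returns a unit vector $x$. For fixed $\gamma$ it uses a number of operations polynomial in $n$, $d$ and $\log(1/\varepsilon)$. If $\|y-x^*\|\le\rho^2/2$ for some maximizer $x^*\ge0$, it returns an $x$ with $f(x)\ge f^*-\varepsilon$.

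*Proof.* We describe the procedure for $\|y-x^*\|\le\rho^2/2$. For other $y$ the same steps are performed, with the same bounds on the loops, and failure is reported if a step is undefined.

We have $x^*=x(u^*)$, where $u^*=\Pi_yx^*$, $\|u^*\|\le\rho^2/2$ and $\Phi'(u^*)=0$. For a real unit vector $w\perp y$,
$$\Phi''(0)(w,w)=f''(y)(w,w)-f'(y)y.$$
By Theorem 2.4.2 and (b), this is at most
$$-(\gamma-\delta)\lambda+\Lambda\rho^2/2\le-\gamma/2$$
on a subspace of $y^\perp$ of codimension at most $K+1$.

Apply Jacobi's method to $\Phi''(0)$ until the off-diagonal part has norm at most $\gamma/8$. Let $N$ be spanned by the basis vectors with the $K+1$ largest diagonal entries, or by all of them if there are fewer. Let $Z$ be spanned by the rest. The compression $Q$ of $\Phi''(0)$ to $Z$ then satisfies $Q\le-(\gamma/4)I$.

For $s$ and $z$ in the complexifications of $N$ and $Z$, with $\|s\|\le\rho^2$ and $\|z\|\le\rho$, define
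$$R_s(z)=z-Q^{-1}\nabla_Z\Phi(s+z).$$
By (a),
$$\|R_s'(z)\|\le\frac4\gamma\,\Lambda\cdot2\rho=\frac12,\qquad \|R_s(0)\|\le\frac4\gamma\,\Lambda\|s-u^*\|\le\frac\rho2.$$
Thus $R_s$ is a contraction of the ball $\|z\|\le\rho$ into itself. Put
$$m=\lceil\log_2(11n/\varepsilon)\rceil,\qquad z(s)=R_s^m(0),\qquad \psi(s)=\Phi(s+z(s)).$$
The function $\psi$ is holomorphic and bounded by $3n$ for $\|s\|\le\rho^2$, and it is real for real $s$.

Write $u^*=s^*+z^*$ with $s^*\in N$ and $z^*\in Z$. Then $z^*$ is the fixed point of $R_{s^*}$, so $\|z(s^*)-z^*\|\le2^{-m}\rho$. Hence
$$\psi(s^*)\ge f^*-2^{-m}. \tag{3.2.1}$$

Let $\tilde\psi$ be the Taylor polynomial of $\psi$ at $0$ of degree $m$. Cauchy's estimate for the homogeneous parts of $\psi$ gives
$$|\psi(s)-\tilde\psi(s)|\le3n2^{-m},\qquad\|s\|\le\rho^2/2. \tag{3.2.2}$$
The coefficients of $\tilde\psi$ are obtained exactly by carrying out the $m$ iterations, and the evaluation of $\Phi$, with power series in $s$ truncated after degree $m$. Such a series has at most $(m+1)^{K+1}$ coefficients. Square roots and reciprocals are needed only for series with positive constant term. The work is therefore polynomial.

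Now use Theorem 1.1.3 in at most $K+1$ variables. Bisection of $[-6n,6n]$ finds a number $b$ which does not exceed the maximum of $\tilde\psi$ on the real ball $\|s\|\le\rho^2/2$, and lies within $2^{-m}$ of it. Bisection of the coordinates then finds a box, of diameter at most $2^{-m}\rho^2/4$, containing a point $s^0$ of that ball with $\tilde\psi(s^0)\ge b$. For fixed $K$ this requires $O(m)$ decisions.

Let $\hat s$ be the center of the box. Since $\|\psi'\|\le12n/\rho^2$ for $\|s\|\le3\rho^2/4$, we have $|\psi(\hat s)-\psi(s^0)|\le3n2^{-m}$. With (3.2.1/2) this gives
$$\psi(\hat s)\ge f^*-(9n+2)2^{-m}\ge f^*-\varepsilon.$$
The procedure returns the unit vector $x(\hat s+z(\hat s))$. ∎

## 3.3 A Complete Algorithm

Under the normalization (1.2.1), the complete algorithm has three parts:

(i) Run the branching algorithm with $r=\rho^2/2$.

(ii) Apply the local phase to every point of the resulting list.

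(iii) Among the returned points choose one, $x$, with the largest value of $f$, and replace it by $|x|/\|\,|x|\,\|$.

We now remove the normalization and state the main result.

**Theorem 3.3.1** For every $\gamma\in(0,1]$ there are a constant $C_\gamma$ and a deterministic algorithm with the following property. Let $A$ be any $n\times n$ Stieltjes mat, let $f\not\equiv0$ satisfy (I3/4), and let $0<\varepsilon<\frac12$. In at most
$$\big(n+d+\log(1/\varepsilon)\big)^{C_\gamma}$$
operations, the algorithm finds a vector $x\ge0$ with
$$x^TAx=1,\qquad f(x)\ge(1-\varepsilon)f^*.$$
With $\lambda(x)=f'(x)x$, this vector also satisfies
$$\|A^{-1}f'(x)^T-\lambda(x)x\|\le Cd\sqrt\varepsilon\,\lambda(x). \tag{3.3.1}$$

*Proof.* If $A$ is irreducible, compute $G$ and scale so that (1.2.1) holds. The number $1/\rho$ is polynomial in $n$ and $d$, we have $f^*\ge1$, and the replacement in (iii) does not decrease $f$. The first assertion thus follows from Theorems 3.1.2 and 3.2.1.

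In general, scale so that $G_{ii}=1$ and set
$$A'=A-\frac{\varepsilon}{dn^2}\mathbf 1\mathbf 1^T.$$
Since $|\sum_ix_i|\le n\|x\|$, the quadratic forms satisfy $(1-\varepsilon/d)A\le A'\le A$. Thus $A'$ is an irreducible Stieltjes matrix, and its maximum (I2) is at least $f^*$. Solve the problem for $A'$ with accuracy $\varepsilon/2$, and rescale the result so that $x^TAx=1$. The rescaling multiplies $f$ by at least $(1-\varepsilon/d)^{d/2}\ge1-\varepsilon/2$, as required.

Finally, let $s$ be the left side of (3.3.1). Along a suitable great circle through $x$, the function $f$ has initial slope $s$. Its second derivative along the circle is bounded by $Cd^2f^*$, since the derivative bounds of Lemma 1.2.1 do not use (1.2.1). Therefore
$$\varepsilon f^*\ge f^*-f(x)\ge\frac{s^2}{Cd^2f^*}.$$
As $\lambda(x)\ge f(x)\ge f^*/2$, this proves (3.3.1). ∎

## 3.4 Heat Generation and Sobolev Constants

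Let $A$ be a Stieltjes matrix, let $w_1,\dots,w_n$ be positive weights, and let $\xi>0$. The discrete heat generation problem with prescribed energy is
$$(Ax)_i=\mu\,w_i\bar f(x_i),\quad i=1,\dots,n,\qquad x^TAx=\xi.$$
Rauch [1971; (3.4.11)–(3.4.13)] treats the associated maximization for a tridiagonal $A$ and equal weights. We first consider polynomial laws.

**Corollary 3.4.1** Fix $\delta_0>0$, and let
$$\bar f(u)=1+u+\delta_2u^2+\dots+\delta_mu^m,\qquad \delta_2\ge\delta_0,\quad\delta_3,\dots,\delta_m\ge0.$$
A point of $x^TAx=\xi$ at which $\sum_iw_i\int_0^{x_i}\bar f(t)\,dt$ is at least $1-\varepsilon$ times its maximum can be found in a number of operations polynomial in $n$, $m$ and $\log(1/\varepsilon)$.

*Proof.* We have $\bar f(t)\ge(1+2\sqrt{\delta_0})\,t$ for $t\ge0$. Hence (I4) holds with $1-\gamma=(1+2\sqrt{\delta_0})^{-1}$. Apply Theorem 3.3.1 to $A/\xi$. ∎

For the exponential law, it is essential that the exponent in Theorem 3.3.1 does not depend on $d$.

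**Corollary 3.4.2** Let $X=\max_i(\xi\,(A^{-1})_{ii})^{1/2}$. A point of $x^TAx=\xi$ at which $F(x)=\sum_iw_ie^{x_i}$ is at least $1-\varepsilon$ times its maximum can be found in $(n+X+\log(1/\varepsilon))^{C}$ operations.

*Proof.* On the ellipsoid, $|x_i|\le X$. Choose $d\ge3$ with $d=O(X+\log(1/\varepsilon))$ such that
$$e^XX^{d+1}/(d+1)!\le\varepsilon/4.$$
Let $\varphi_i(t)=w_i\sum_{k=1}^dt^k/k!$ and $w_0=\sum_iw_i$. Then $|F-w_0-f|\le\varepsilon w_0/4$ on the ellipsoid, and $\max F\ge w_0$. Since $2t\le1+t+t^2/2$, condition (I4) holds with $\gamma=\frac12$.

Theorem 3.3.1, applied to $A/\xi$ with accuracy $\varepsilon/4$, gives a point with
$$F(x)\ge(1-\varepsilon/4)(w_0+f^*)\ge(1-\varepsilon/4)^2\max F. \qquad∎$$

With unit weights, $\max F\ge e^X$. In that case $X$ is at most proportional to the number of digits in the integer part of the answer.

**Corollary 3.4.3** For every integer $q\ge3$, the least constant $S_q$ in the inequality
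$$\Big(\sum_iw_i|x_i|^q\Big)^{2/q}\le S_q\,x^TAx,\qquad x\in R^n,$$
can be computed with relative error at most $\varepsilon$ in $(n+q+\log(1/\varepsilon))^C$ operations, together with a vector attaining the computed value.

*Proof.* Take $\varphi_i(t)=w_it^q$ and $\gamma=1$. By Lemma 1.1.1(ii), $S_q=(f^*)^{2/q}$. ∎

After scaling, the nonnegative extremals of this inequality are the ground states of $(Ax)_i=w_ix_i^{q-1}$. This includes the discrete Lane–Emden equation and the focusing discrete Schrödinger equation at a fixed frequency.

We end with the limits of these results. The operation counts refer to exact arithmetic, and we have not analyzed rounding errors. The quantity prescribed is the energy $\xi$; for an inhomogeneous law we make no claim about finding an unstable solution with prescribed $\mu$. Finally, our exponent $C_\gamma$ is unbounded as $\gamma\to0$, and we do not know whether (I4) can be omitted.
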